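# The Optimal Cost of Progressive Training with Unreliable Sub-Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training saves resources by following the gradients of shallow sub-models, each with its own head. The convergence theorem of ProgFed (Wang et al., 2022) bounds the number of iterations by $O(q^4\sigma^2/\epsilon^2+q^2/\epsilon)\,LF_0$, where $q$ is the worst discrepancy between sub-model and full-model gradients. One bad iterate can make this bound infinite, and its stepsize requires the exact full gradient. We remove both restrictions under the same assumptions. Let a query to sub-model $s$ cost $c_s$, and let $Q_s(u)$ be its discrepancy at excess loss near $u$. Without knowing any discrepancy, our algorithm finds a point with $\|\nabla f\|^2\le\epsilon$ at cost

$$O\left(\int_0^{F_0}\min_{s}\;c_sL\left(\frac{Q_s(u)^4\sigma^2}{\epsilon^2}+\frac{Q_s(u)^2}{\epsilon}\right)du\right)$$

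plus a term of lower order in $1/\epsilon$. We also prove a lower bound for all randomized algorithms. For small $\epsilon$, the two bounds agree up to a universal constant for every piecewise constant profile whose sub-model discrepancies exceed a universal threshold.

## 1. Introduction

Computation and bandwidth limit the models that can be trained in federated learning. ProgFed (Wang et al., 2022) reduces both by first training a shallow prefix of the network under a temporary head and then adding blocks. An early iteration is cheap, but it follows the gradient of a different loss. Whether it saves anything depends on how well that gradient serves the final model.

Theorem 3.3 of Wang et al. measures this by a discrepancy $q_t\ge1$ and proves a rate in terms of $q=\max_tq_t$. That result has three limitations. First, $q$ can be infinite, as Szlendak et al. (2023) observed. One can fall back on the final full-model stage, but this gives no credit for the earlier stages. Second, each stepsize depends on the exact gradient of the full model, which is the computation that progressive training tries to avoid. Third, the theorem does not say when to grow the model or how much can be saved.

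We address these points by assigning each sub-model a *price per unit decrease of the full loss*. Our method, ProgAudit, takes long runs of cheap steps and checks each run with a few full-model gradients. Up to a constant, it pays the lowest available price at every loss level (Table 1).

**Table 1.** Guarantees for $\|\nabla f\|^2\le\epsilon$. Here $R(q)=L(q^4\sigma^2/\epsilon^2+q^2/\epsilon)$. Constants and lower-order terms are omitted.

| Method | Requirement on the cheap gradients | Guarantee |
|---|---|---|
| Full-model SGD | not used | cost $c_SR(1)F_0$ |
| Biased SGD (Ajalloeian and Stich, 2020) | known squared relative bias $\le1-q^{-2}$ everywhere | $R(q)F_0$ iterations |
| ProgFed | $\max_tq_t\le q$, exact $\nabla f$ in the stepsize | $R(q)F_0$ iterations |
| ProgAudit | bounded variance only | cost $\int_0^{F_0}\min_sc_sR(Q_s(u))\,du$ |

The paper makes three contributions.

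- We replace the worst discrepancy by an integral, over loss levels, of the price of the best sub-model (Theorem 3.3). The bound is finite for arbitrary heads, and its leading term has no logarithm and no factor depending on the number of stages.
- We attain it using stochastic gradients alone. The algorithm needs no alignment factor, function value or growth schedule.
- We prove a matching lower bound (Theorem 3.4 and Corollary 3.5). The construction also shows that the powers $q^4$ and $q^2$ cannot be lowered.

## 2. Related Work

**Progressive and partial training.** The discrepancy comes from the analysis of masked training by Mohtashami et al. (2022), which Wang et al. (2022) extended to separate heads. Szlendak et al. (2023) obtain cost bounds for a randomized variant by viewing it as coordinate descent. Gruntkowska et al. (2025) extend that approach to stochastic and non-Euclidean updates. Both use partial gradients of the *full* loss and gain from block smoothness, so they do not cover temporary heads. Kazantsev et al. (2026) analyze staged training of nested losses with exact gradients, down to an accuracy floor set by a gradient mismatch.

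**Biased gradients.** Ajalloeian and Stich (2020) obtain the powers $q^4$ and $q^2$ for one oracle with a known global bound on its relative bias. Shyam and Bullins (2026) give lower bounds for additive bias and zero-respecting algorithms. Chayti and Karimireddy (2024) exploit a cheap auxiliary loss under Hessian similarity. Our upper bound assumes no relation between the losses.

**Multi-fidelity methods.** Testing a cheap model's proposal on an expensive model is a classical trust-region idea (Alexandrov et al., 1998). Random walks are a standard tool for analyzing such tests (Cartis and Scheinberg, 2018). Gupta and Li (2026) switch between oracles of different bias and price while contracting the distance to an optimum. Our audit estimates a function difference by gradients on a segment, an identity used by Zhang et al. (2020) and Cutkosky et al. (2023), together with stratified sampling (Haber, 1966). As in Li and Orabona (2019), we keep the normalization of a step independent of its direction.

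**Lower bounds.** We use the chain constructions and random rotations of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). The latter work shows that SGD is optimal when only the full model is available. Our additions are a chain with many coordinates per link, sub-model losses that expose a prescribed fraction of each link, and a potential that accounts for all query costs together.

## 3. ProgAudit

### 3.1. Proposed Method

**Model structure.** The full model has weights $x\in\mathbb R^d$ and loss $f$. We write $f^\star=\inf f$ and assume $f(x_0)-f^\star\le F_0$. For $s<S$, sub-model $s$ consists of the first $s$ blocks and a head, and has loss $f^s$. Let $h^s\in\mathbb R^d$ be the gradient of $f^s$ with respect to the shared blocks, padded with zeros. It depends on $x$ and on the current head. Set $h^S=\nabla f$.

A query at level $s$ returns a stochastic gradient of $f^s$ and costs $c_s$, where $0<c_1\le\dots\le c_S$. Let $\kappa=c_S/c_1$. Between steps, the heads may be trained or reset by any rule that uses past observations.

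**Prices and candidates.** With $L$ and $\sigma$ as in Assumptions 3.1 and 3.2 below, define

$$P_s(q)=c_sL\left(\frac{q^4\sigma^2}{\epsilon^2}+\frac{q^2}{\epsilon}\right),\qquad P_s(\infty)=\infty .$$

The *candidates* are $(S,1)$ and all pairs $(s,q)$ with $s<S$, $q\in\{1,2,4,\dots\}$ and $P_s(q)<P_S(1)$. Every candidate has $q^2\le\kappa$, so their number satisfies $J\le S(1+\log_2\kappa)$.

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large universal constant $C_1$. Let $m$ be the least odd integer with $m\ge C_1\ln(2S\kappa(1+LF_0/\epsilon)/\delta)$. Let $N$ be the least perfect square with $N\ge(C_1\kappa m)^3$. Put $\theta=\sqrt\epsilon/2$. Candidate $(s,q)$ uses

$$\lambda=\frac\theta q,\qquad B=1+\left\lfloor\frac{\sigma^2}{\lambda^2}\right\rfloor,\qquad r=\frac{\theta}{1024\,qL},\qquad \Delta(q)=\frac{Nr\theta}{24q}=\frac{N\epsilon}{98304\,q^2L}.$$

**Trials.** A trial of $(s,q)$ from $x$ has three parts, all using fresh samples.

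1. *Propose.* Set $y_0=x$. For $k=0,\dots,N-1$, form two independent averages $g,g'$ of $B$ level-$s$ queries at $y_k$, with the same head. Let $D_k$ be the projection of $-rg/(\|g'\|+\lambda)$ onto the ball of radius $\theta/L$. Set $y_{k+1}=y_k+D_k$.

2. *Test.* Draw $192q$ indices independently and uniformly from $\{0,\dots,N-1\}$. At each selected iterate, compute the median of $m$ norms of averages of $1+\lfloor16\sigma^2/\theta^2\rfloor$ full-model queries. If a median is at most $3\theta/2$, the algorithm returns that iterate.

3. *Audit.* Let $v=y_N-x$, and reject if $\|v\|>8Nr$. Otherwise set $n=\lceil10^6(B+N^{2/3})\rceil$ and compute the median of $m$ independent copies of
$$\frac1n\sum_{i=1}^n\langle g^S(x+t_iv),v\rangle,\tag{1}$$
where the $t_i$ are independent and uniform on $[\frac{i-1}n,\frac in]$. Accept if this median is at most $-2\Delta(q)$, and reject otherwise.

> **Algorithm 1: ProgAudit**
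>
> 1. Set $x\leftarrow x_0$ and $\Omega\leftarrow mJ\Delta(1)$.
> 2. Begin an *epoch* with $\mathrm{progress}\leftarrow0$.
> 3. For each candidate $(s,q)$, in order of increasing price, perform a *run*:
>    - Repeatedly make a trial from $x$.
>    - On acceptance, set $x\leftarrow y_N$ and add $\Delta(q)$ to $\mathrm{progress}$. If $\mathrm{progress}\ge\Omega$, go to line 2.
>    - Abandon the run when its rejections exceed its acceptances by $m$.
> 4. If all candidates have been abandoned, return $x$.

Each epoch starts again from the cheapest candidate. A sub-model is therefore reconsidered if its head improves.

### 3.2. Convergence Analysis

**Notation.** The letters $C,c$ denote positive universal constants that may change between lines. The *discrepancy* of a direction $h$ at $x$ is

$$\operatorname{disc}(x,h)=\max\left\{\frac{\|\nabla f(x)\|}{\|h\|},\ \frac{\|\nabla f(x)\|\,\|h\|}{\langle\nabla f(x),h\rangle}\right\}$$

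if the inner product is positive, and $\infty$ otherwise. In the first case it equals $\|\nabla f\|/(\alpha\|h\|)$ with $\alpha=\min\{1,\langle\nabla f,h\rangle/\|h\|^2\}$. This is exactly the quantity $q_t$ of Wang et al. We keep their two assumptions.

**Assumption 3.1 (Smoothness).** The gradient of the full loss $f$ is $L$-Lipschitz.

**Assumption 3.2 (Noise).** Given the past, a level-$s$ query $g^s$, restricted to the shared weights, has mean $h^s$ and satisfies $\mathbb E\|g^s-h^s\|^2\le\sigma^2$. Different queries use independent samples.

A *profile* is a family of functions $Q_s:[0,\infty)\to[1,\infty]$ with $Q_S\equiv1$. Its cost is

$$I(Q)=\int_0^{F_0}\min_{1\le s\le S}P_s(Q_s(u))\,du,\qquad\text{so that}\qquad \frac{F_0P_S(1)}\kappa\le I(Q)\le F_0P_S(1).\tag{2}$$

Set

$$\Lambda=2\sqrt\kappa\,mJN=O\big(S\kappa^{7/2}m^4\log(2\kappa)\big),\qquad\omega=\Lambda\sqrt{\epsilon/L}.$$

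The *realized profile* $\widehat Q_s(u)$ is the largest value of $\operatorname{disc}(y,h^s)$ over the level-$s$ steps that the algorithm takes from points $y$ with

$$\|\nabla f(y)\|^2>\epsilon/4\qquad\text{and}\qquad\big|\sqrt{f(y)-f^\star}-\sqrt u\big|\le\omega.$$

It equals $1$ if there is no such step. Like $q$ in the ProgFed theorem, it is defined along the trajectory. The window $\omega$ tends to zero with $\epsilon$.

**Theorem 3.3 (Upper bound).** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with $\|\nabla f(\hat x)\|^2\le\epsilon$ at total cost at most*

$$C\,I(\widehat Q)+C\,\Lambda\,c_S\left(1+\frac{\sigma^2}\epsilon\right).$$

*The second term is dominated by the first whenever $LF_0/\epsilon\ge\kappa\Lambda$.*

If some level $s$ has discrepancy at most $q$ throughout, then $I(\widehat Q)$ is at most $c_s$ times the ProgFed iteration bound, whatever the other levels do. If every head is useless, (2) still gives the cost of full-model SGD.

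For an intermediate case, suppose the first sub-model has discrepancy at most $q$ above excess loss $\beta F_0$ and is useless below it. As $\epsilon\to0$, the cost is an $O(q^4/\kappa+\beta)$ fraction of the SGD bound. The algorithm knows neither $q$ nor $\beta$.

For the lower bound, let $\mathcal F(Q)$ consist of all instances, in any dimension, that satisfy Assumptions 3.1 and 3.2, have $f(x_0)-f^\star\le F_0$, and obey

$$\operatorname{disc}(x,h^s)\le Q_s(f(x)-f^\star)\qquad\text{whenever }\|\nabla f(x)\|^2>\epsilon/4.$$

An algorithm may be randomized, may know $Q$, and may query any level at any point.

**Theorem 3.4 (Lower bound).** *There are universal constants $Q_0,C_0,c>0$ with the following property. Let $Q$ be any profile with $Q_s\ge Q_0$ for all $s<S$, let $F_0\ge C_0\epsilon/L$, and put*

$$Q_s^-(u)=\inf\{Q_s(u'):u'\ge0,\ |u'-u|<C_0\epsilon/L\}.$$

*For every algorithm with budget at most $c\,I(Q^-)$, there is an instance in $\mathcal F(Q)$ on which it returns a point with $\|\nabla f\|^2\le\epsilon$ with probability at most $1/2$.*

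**Corollary 3.5 (Minimax cost).** *Let the $Q_s$, $s<S$, be step functions with values in $[Q_0,\infty]$ and at most $K\ge1$ breakpoints in total. Take $\delta=1/4$ and suppose $LF_0/\epsilon\ge C(K\kappa\Lambda)^2$. The least budget that gives success probability $3/4$ on all of $\mathcal F(Q)$ lies between $c\,I(Q)$ and $C\,I(Q)$. Algorithm 1 attains this order without knowing $Q$.*

The proofs are in the appendix.

## 4. Discussion

**Federated updates.** For $s<S$, the proof of Theorem 3.3 uses only the mean and variance of a query. A query may therefore be an entire federated round, with heterogeneous clients, local steps and compression. Then $h^s$ is the mean of the aggregated pseudo-gradient, $\sigma^2$ includes client sampling, and $c_s$ can count communication in both directions. Only the full-model queries must be unbiased for $\nabla f$.

**The ProgFed rate.** The ProgFed stepsize uses information outside our oracle model. Remark A.7 shows that this does not help. Within a stage of discrepancy $q\ge Q_0$, no choice of scalar stepsizes improves the order of the ProgFed iteration bound.

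**Limitations.** Our guarantee concerns a returned point, whereas the ProgFed theorem concerns an average over iterates. The constants and the overhead $\Lambda$ are large, and we report no experiments. The lower bound does not cover discrepancies between $1$ and $Q_0$. Its sub-model losses have larger smoothness constants than $f$, which the assumptions allow. Further structure, such as Hessian similarity, could permit lower costs.

## 5. Conclusion

Under the assumptions of ProgFed, the cost of progressive training is governed by the integral of the lowest price of descent over loss levels. Occasional full-model audits attain this cost without knowledge of the heads. In the regime of Corollary 3.5, no algorithm improves on it by more than a constant factor.

## A. Appendix

### A.1. Proof of Theorem 3.3

Fix a trial of $(s,q)$ and condition on everything before it. Write $\Delta=\Delta(q)$, and let $\mathbb E_k$ denote expectation given the history before step $k$.

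Call $y_k$, for $k<N$, *flat* if $\|\nabla f(y_k)\|\le\theta$. Call it a *witness* if it is not flat and its discrepancy exceeds $q$. Put

$$G_k=\max\{\|\nabla f(y_k)\|,\theta\},\qquad W=\sum_{k<N}G_k\ge N\theta.$$

**Lemma A.1 (One step).** *We always have $\mathbb E_k\|D_k\|^2\le3r^2$. If $y_k$ is not a witness, then*

$$\langle\nabla f(y_k),\mathbb E_kD_k\rangle\le-\frac{rG_k}{4q}+2r\theta\,\mathbf 1\{y_k\text{ is flat}\}.$$

*Proof.* Write $h=h^s$ and $\tilde D=-rg/(\|g'\|+\lambda)$. Both averages have variance at most $\lambda^2$. Since $\|h\|/(\|g'\|+\lambda)\le\max\{1,\|g'-h\|/\lambda\}$, independence gives

$$\mathbb E_k\|\tilde D\|^2\le r^2\,\mathbb E_k\frac{\|h\|^2+\lambda^2}{(\|g'\|+\lambda)^2}\le3r^2.$$

Projection does not increase the norm, which proves the first claim. At a flat point the second claim follows from $\sqrt3\le2-1/4$.

Now let $y_k$ be neither flat nor a witness. Then $\|h\|\ge G_k/q\ge\lambda$ and $\langle\nabla f(y_k),h\rangle\ge G_k\|h\|/q$. By independence and Jensen's inequality,

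$$\langle\nabla f(y_k),\mathbb E_k\tilde D\rangle\le-\frac{rG_k}q\cdot\frac{\|h\|}{\|h\|+2\lambda}\le-\frac{rG_k}{3q}.$$

Finally, $\|D_k-\tilde D\|=(\|\tilde D\|-\theta/L)_+\le L\|\tilde D\|^2/(4\theta)$. Its expectation is at most $3Lr^2/(4\theta)\le r/(12q)$. ∎

The gradient norm can vary greatly within a trial. The next lemma controls the noise relative to $W$, using the summation by parts behind the Hájek–Rényi inequality.

**Lemma A.2 (Fluctuations).** *Let $\xi_k=\langle\nabla f(y_k),D_k-\mathbb E_kD_k\rangle$. With probability at least $19/20$, we have $\sum_{k<N}\xi_k\le rW/(16q)$.*

*Proof.* Let $b=\sqrt N$ and $A_k=bG_0+N\theta+\sum_{i=0}^kG_i$ for $k\ge-1$. Since $\|D_k\|\le\theta/L$, we have $|G_{k+1}-G_k|\le\theta$. This has three consequences.

- We have $bG_k\le A_k$. For $k<b$, use $G_k\le G_0+b\theta$. For $k\ge b$, sum $G_k\le G_i+b\theta$ over the last $b$ indices $i\le k$.
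- We have $bG_0\le\sum_{i<b}G_i+N\theta\le2W$, so $A_{N-1}\le4W$.
- We have $W\le NG_0+N^2\theta\le NA_{-1}$, so $A_{N-1}\le(N+1)A_{-1}$.

Since $A_k$ is determined before step $k$, the sums $Z_j=\sum_{k<j}\xi_k/A_k$ form a martingale. By Lemma A.1,

$$\mathbb EZ_N^2\le3r^2\,\mathbb E\sum_{k<N}\frac{G_k^2}{A_k^2}\le\frac{3r^2}b\,\mathbb E\sum_{k<N}\frac{A_k-A_{k-1}}{A_k}\le\frac{3r^2\ln(N+1)}{\sqrt N}.$$

Recall that $q^2\le\kappa\le N^{1/3}$. By Kolmogorov's inequality, $\max_j|Z_j|>r/(128q)$ has probability at most $CN^{-1/6}\ln(N+1)$. This is at most $1/20$ for large $C_1$. Outside this event, summation by parts gives

$$\sum_{k<N}\xi_k\le2A_{N-1}\max_j|Z_j|\le\frac{rW}{16q}.\qquad∎$$

Call a trial *faulty* if a test median misses the true gradient norm by more than $\theta/2$, or if the audit median misses $f(y_N)-f(x)$ by more than $\Delta$.

**Lemma A.3 (One trial).**

1. *A trial costs at most $CP_s(q)\Delta$.*
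2. *It is faulty with probability at most $193\sqrt\kappa\,e^{-m/8}$.*
3. *If it is not faulty, any returned point has $\|\nabla f\|^2\le\epsilon$, and acceptance implies $f(y_N)\le f(x)-\Delta$.*
4. *The probability that it is rejected, is not faulty and has no witness is at most $1/4$.*

*Proof.* (1) We have $c_S\le\kappa c_s$, $q\le\sqrt\kappa$ and $\kappa m\le N^{1/3}$. The cost is therefore at most

$$2c_sNB+Cc_Sm\,(qB+N^{2/3})\le Cc_sNB\le CP_s(q)\Delta.$$

(2) By Chebyshev's inequality, each norm in the test is accurate to $\theta/2$ with probability at least $3/4$. The estimator (1) has mean $f(y_N)-f(x)$ and variance at most

$$\frac{\sigma^2\|v\|^2}n+\frac{L^2\|v\|^4}{n^3}.$$

It is computed only if $\|v\|\le8Nr=192q\Delta/\theta$, and then $L\|v\|^2\le\frac32N\Delta$. Its variance is thus at most $\Delta^2(192^2B/n+9N^2/(4n^3))\le\Delta^2/4$, so it is accurate to $\Delta$ with probability at least $3/4$. By Hoeffding's inequality, each of the at most $192q+1$ medians fails with probability at most $e^{-m/8}$.

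(3) This follows from the thresholds $3\theta/2$ and $-2\Delta$.

(4) Let $n_{\rm flat}$ be the number of flat iterates. We exclude three events:

- $\sum_k\|D_k\|^2>64Nr^2$;
- the bound of Lemma A.2 fails;
- $n_{\rm flat}>N/(64q)$, but the test selects no flat iterate.

Their probabilities sum to at most $3/64+1/20+e^{-3}<1/4$.

Suppose none of them occurs, and the trial has no fault and no witness. If $n_{\rm flat}>N/(64q)$, the test returns a point. Otherwise, smoothness and Lemma A.1 give

$$f(y_N)-f(x)\le-\frac{rW}{4q}+2r\theta\,n_{\rm flat}+\frac{rW}{16q}+32LNr^2\le-\frac{rW}{8q}\le-3\Delta.$$

Here the second and fourth terms are each at most $Nr\theta/(32q)\le rW/(32q)$. Also $\|v\|\le8Nr$ by Cauchy–Schwarz. Hence the trial is not rejected. ∎

*Proof of Theorem 3.3.*

**The good event.** Let $n_0=1+LF_0/\epsilon$. Before the first fault, each acceptance decreases $f$ by at least $\Delta(q)\ge\epsilon/L$. Each completed epoch contains an acceptance, and a run with $a$ acceptances has at most $2a+m$ trials. Up to and including the first fault, there are therefore at most $Jn_0$ runs and $4mJn_0$ trials.

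Within a run, set $X_t=1$ if trial $t$ is as in Lemma A.3(4), and $X_t=-1$ otherwise. Then $3^{X_1+\dots+X_t}$ is a nonnegative supermartingale. If the run is abandoned with no fault and no witness, this process reaches $3^m$. By Ville's inequality, that has probability at most $3^{-m}$.

Our choice of $m$ gives

$$772\,mJn_0\sqrt\kappa\,e^{-m/8}+Jn_03^{-m}\le\delta.$$

So with probability at least $1-\delta$, no trial is faulty and every abandoned run contains a witness. We work on this event. The candidate $(S,1)$ has no witnesses, so line 4 is never reached. The number of trials is finite, so the algorithm returns through a test, and $\|\nabla f(\hat x)\|^2\le\epsilon$.

**The cost of an epoch.** Let $P^*$ be the price of the last candidate used in an epoch. The accepted values of $\Delta(q)$ sum to at most $2\Omega$. By Lemma A.3(1), the epoch costs at most

$$CP^*\big(4\Omega+mJ\Delta(1)\big)\le CP^*\Omega.\tag{3}$$

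An acceptance moves $x$ by at most $192\sqrt\kappa\,\Delta(q)/\theta$. Every iterate of the epoch is therefore within distance

$$\frac{384\sqrt\kappa\,\Omega}\theta+\frac{N\theta}L\le\frac{\Lambda\sqrt\epsilon}{2L}$$

of its starting point. The function $\sqrt{f-f^\star}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2L(f-f^\star)$. It thus varies by at most $\omega$ over the iterates of the epoch.

**Comparison with the profile.** Consider a completed epoch, and let $u$ lie between its final and initial excess losses. Fix $s$ with $\widehat Q_s(u)<\infty$, and let $q$ be the power of two with $\widehat Q_s(u)\le q<2\widehat Q_s(u)$.

Suppose $P_s(q)<P^*$. Then $(s,q)$ is a candidate that was abandoned in this epoch. Its witness lies in the window defining $\widehat Q_s(u)$ and has discrepancy greater than $q$, a contradiction. Hence

$$P^*\le16\min_sP_s(\widehat Q_s(u)).$$

The intervals of excess loss crossed by completed epochs lie in $[0,F_0]$, have disjoint interiors, and each have length at least $\Omega$. By (3), these epochs cost at most $CI(\widehat Q)$ in total. The last epoch costs at most $CP_S(1)\Omega\le C\Lambda c_S(1+\sigma^2/\epsilon)$. The final assertion of the theorem follows from (2). ∎

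### A.2. Proof of Theorem 3.4

We first construct a normalized instance and then rescale it. Auxiliary symbols are local to this subsection. The instance has $x_0=0$ and no head parameters, and all weights that affect the losses lie in the first network block. Thus $h^s=\nabla f^s$.

**The chain.** Split the coordinates of $\mathbb R^n$, where $n=MT$, into $T$ consecutive *links* of $M$ coordinates. Here $M\ge4$ is a power of two. Define

$$e_j(y)=(M^{-1/2}-y_j)_+,\qquad d_i(y)=\Big(\sum_{j\in\text{link }i}e_j(y)^2\Big)^{1/2},\qquad d_0=0.$$

We use three functions on $[0,\infty)$:

- $A$ is smooth and nonincreasing, with $A=1$ on $[0,\frac12]$ and $A=0$ on $[\frac34,\infty)$;
- $B(t)=\cos^2(\pi t/8)$ for $t\le4$, and $B(t)=0$ for $t>4$;
- $H(0)=0$ and $H'(t)=\min\{(t-2)_+,1\}$.

They satisfy $1-B(t)\le t^2$ and $H'(t)-B'(t)\ge\min\{t,1\}/4$. Let

$$F(y)=\sum_{i=1}^T\big[1-A(d_{i-1})B(d_i)+H(d_i)\big].$$

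Then $F\ge0$, $F(M^{-1/2}\mathbf 1)=0$ and $F(0)\le T$. For $j$ in link $i$,

$$\partial_jF=-a_ie_j,\qquad a_i=\frac{-A(d_{i-1})B'(d_i)-A'(d_i)B(d_{i+1})+H'(d_i)}{d_i}.$$

The middle term is absent for $i=T$, and $a_i$ is defined by continuity at $d_i=0$. All three terms are nonnegative, so

$$0\le a_i\le\frac C{\max\{1,d_i\}},\qquad\text{and}\qquad a_i\ge\frac1{4\max\{1,d_i\}}\ \text{ if }d_{i-1}\le\tfrac12.\tag{4}$$

In particular, the first link with $d_i>1/2$ carries a gradient of norm at least $1/8$.

Each $\phi\in\{A,B,H\}$ has a bounded Lipschitz derivative with $\phi'(0)=0$. Hence $v\mapsto\phi'(\|v\|)v/\|v\|$ is bounded and Lipschitz, with constants independent of the dimension. The part of $\nabla F$ in link $i$ is therefore bounded by $C$ and is a $C$-Lipschitz function of links $i-1,i,i+1$. It follows that $\nabla F$ is $C$-Lipschitz and $\|\nabla F\|\le C\sqrt T$.

Set $\tau=1/(8\sqrt M)$. We will repeatedly use

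$$|y_j|<2\tau\quad\Longrightarrow\quad\tfrac34<\sqrt M\,e_j<\tfrac54.\tag{5}$$

**The sub-model losses.** For $s<S$, split link $i$ into consecutive *groups* of size $w_{s,i}$, a power of two that is at most $M/4$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|t|\le\tau$ and to $0$ for $|t|\ge2\tau$. For $0<\eta<\tau/3$, let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi(t)=t$ for $|t|\le2\eta$, and $\chi'(t)=0$ for $|t|\ge3\eta$.

For $j$ in the first group, set $\gamma_j=0$. For any other $j$, let $\ell(j)$ be the first index of the preceding group, and set $\gamma_j(y)=\prod_{l\ge\ell(j)}\beta(y_l)$. Define

$$F^s(y)=F(\pi^s(y)),\qquad\pi^s_j(y)=y_j-\gamma_j(y)\chi(y_j).$$

For $s=S$, set $F^S=F$ and $\gamma_j=0$, and take the groups to be the links.

Below, $o(1)$ refers to $\eta\to0$ with $M$ and $T$ fixed, uniformly in all other variables. Put $\mu_j=1-\gamma_j\chi'(y_j)\in[0,1]$. Since $|\chi|\le3\eta$ and $\gamma_j$ does not depend on $\eta$, we have $\pi^s(y)=y+o(1)$ and $D\pi^s=\operatorname{diag}(\mu)+o(1)$. Therefore

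$$\nabla F^s(y)=\operatorname{diag}(\mu(y))\nabla F(y)+o(1).\tag{6}$$

**The embedding.** Let $R=C_2\sqrt T$, with a universal $C_2\ge4$ so large that $R\ge10(1+\sup\|\nabla F\|)$. Fix a smooth, concave, nondecreasing $\varphi\le3$ that equals $t$ for $t\le2$ and is constant for $t\ge4$. On $\mathbb R^d$, put

$$\rho(x)=R\,\varphi(\|x\|/R)\frac x{\|x\|},\qquad V(x)=\tfrac12(\|x\|-R)_+^2,$$

with $\rho(0)=0$. Then $\|\rho\|\le3R$, $\|D\rho\|\le1$, and $D\rho$ is $C/R$-Lipschitz. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define

$$\Phi^s(x)=F^s(U^\top\rho(x))+V(x),\qquad\Phi=\Phi^S.$$

The gradient of $\Phi$ is $L_0$-Lipschitz for a universal $L_0$. Also $\inf\Phi=0$ and $\Phi(0)\le T$.

**Lemma A.4 (Geometry).** *There is a universal $Q_0\ge2$ such that the following hold for all small enough $\eta$.*

1. *If $d_T(U^\top\rho(x))>1/2$, then $\|\nabla\Phi(x)\|\ge1/10$.*
2. *Let $s<S$ and $\|\nabla\Phi(x)\|\ge1/32$. Either the discrepancy of $\nabla\Phi^s(x)$ relative to $\nabla\Phi(x)$ is at most $Q_0$, or there is a link $i$ such that $T-i-1\le\Phi(x)\le T-i+3$ and the discrepancy is at most $\frac{Q_0}2\sqrt{M/w_{s,i}}$.*

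*Proof.* Let $p=\nabla V(x)$. If $\|x\|\ge2R$, then $\|p\|\ge R$ and both gradients lie within $R/10$ of $p$. Both claims follow, with discrepancy at most $2$.

Assume now that $\|x\|<2R$, so $\rho(x)=x$, and let $y=U^\top x$. Consider any $v\le0$ supported on $\{j:y_j<M^{-1/2}\}$. It satisfies $\langle v,y\rangle\ge-\|v\|_1/\sqrt M\ge-\sqrt T\|v\|$. The vector $p$ is a nonnegative multiple of $x$ and vanishes unless $\|x\|\ge R\ge4\sqrt T$. Thus $\langle p,Uv\rangle\ge-\|p\|\|v\|/4$, and

$$\|p+Uv\|^2\ge\tfrac34\big(\|p\|^2+\|v\|^2\big).\tag{7}$$

Taking $v=\nabla F(y)$, whose norm is at least $1/8$ when $d_T>1/2$, proves (1).

For (2), put

$$v=\operatorname{diag}(\mu)\nabla F(y),\qquad z=\nabla F(y)-v,\qquad h^\circ=p+Uv.$$

Then $\nabla\Phi=h^\circ+Uz$ and $h:=\nabla\Phi^s=h^\circ+o(1)$. We have $\langle v,z\rangle\ge0$. Moreover, $z$ is supported where $|y_j|\le3\eta$, so $\langle p,Uz\rangle=o(1)$. Hence $\langle\nabla\Phi,h\rangle\ge\|h^\circ\|^2-o(1)$.

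In every case below, $\|h^\circ\|\ge c/\sqrt M$. For small $\eta$ we then have $\langle\nabla\Phi,h\rangle\ge\|h\|^2/2$ and $\|h\|\ge\|h^\circ\|/2$. The discrepancy is therefore at most

$$4\big(1+\|z\|/\|h^\circ\|\big).\tag{8}$$

Let $k$ be the last index with $|y_k|\ge2\tau$, or $0$ if there is none. If $k$ lies in the last group, then every $\gamma_j$ vanishes. In that case $z=0$ and $\|h^\circ\|\ge1/32$, and we are done.

Otherwise let $\Gamma$ be the group after that of $k$, or the first group if $k=0$. Let $i$ be the link containing $\Gamma$. For $j\le\max\Gamma$ we have $\gamma_j=0$ and $\mu_j=1$. By (5), $d_l\in(\frac34,\frac54)$ for all $l>i$. So $\nabla F$ vanishes on links $l\ge i+2$, and the corresponding terms of $F$ equal $1$. Consequently

$$\|z\|\le C,\qquad\Phi(x)\ge T-i-1.$$

If $d_l>1/2$ for some $l<i$, then $\|v\|\ge1/8$, and (7) and (8) bound the discrepancy by a constant.

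Suppose instead that $d_l\le1/2$ for all $l<i$, and let $\Xi^2=\sum_{j\le\max\Gamma}e_j^2$. By (5), $\Xi^2\ge w_{s,i}/(2M)$ and $d_i^2\le\Xi^2+2$. Then (4) gives

$$\|v\|^2\ge\frac{\Xi^2}{16(\Xi^2+2)}.$$

If $\Xi>1$ or $\|p\|>1$, then (7) and (8) again give a constant.

In the remaining case $\|v\|^2\ge w_{s,i}/(96M)$, so the discrepancy is at most $C\sqrt{M/w_{s,i}}$. All $d_l$ are below $2$, so the terms $H(d_l)$ vanish, and

$$\Phi(x)\le\sum_{l<i}d_l^2+(T-i+1)+\tfrac12\|p\|^2\le T-i+3.$$

Choosing $Q_0$ large enough completes the proof. ∎

**The oracles.** Write $y_{\le k}$ for $y$ with all coordinates after $k$ set to zero. Let $\nu=\nu(y)$ be the last index with $|y_\nu|>\eta$, or $0$ if there is none. At level $s$, let $\nu^+$ be the last index of the group after that of $\nu$. We use the first group if $\nu=0$, and set $\nu^+=n$ if there is no next group. Define $b(y)=(\nabla F^s(y_{\le\nu}))_{\le\nu}$.

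**Lemma A.5 (Locality).** *For all $s\le S$ and small enough $\eta$,*

$$\nabla F^s(y)=\big(\nabla F^s(y_{\le\nu^+})\big)_{\le\nu^+},\qquad\|\nabla F^s(y)-b(y)\|^2\le C_3\frac{\nu^+-\nu}M,$$

*where $C_3$ is universal.*

*Proof.* Consider the open set on which all coordinates after $\nu$ have modulus below $2\eta$. It contains $y$ and $y_{\le\nu^+}$. For $s<S$ and $j>\nu^+$, we have $\gamma_j=1$ and $\pi_j^s=0$ on this set. The other components of $\pi^s$ do not depend there on coordinates after $\nu^+$. For $s=S$, (5) shows that every term of $F$ involving such a coordinate equals $1$. In both cases $F^s$ is independent of those coordinates on the set, which proves the identity.

The inequality is trivial if $\nu=n$. Otherwise $\nu^+-\nu\ge1$. For $j\le\nu$ we have $\mu_j(y)=\mu_j(y_{\le\nu})$, and also $\|y-y_{\le\nu}\|=o(1)$. By (6), these coordinates contribute $o(1)$ to the squared norm. By (4)–(6), each coordinate in $(\nu,\nu^+]$ contributes at most $C/M+o(1)$. ∎

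Given a noise level $\bar\sigma$, let $\zeta=\min\{1,C_3(\nu^+-\nu)/(M\bar\sigma^2)\}$, with $\zeta=1$ if $\bar\sigma=0$ or $\nu=n$. At a point $x$, with $y=U^\top\rho(x)$, the level-$s$ oracle draws $Z\sim\mathrm{Bernoulli}(\zeta)$ and returns

$$D\rho(x)^\top U\Big[b(y)+\frac Z\zeta\Big(\big(\nabla F^s(y_{\le\nu^+})\big)_{\le\nu^+}-b(y)\Big)\Big]+\nabla V(x).\tag{9}$$

By Lemma A.5, this has mean $\nabla\Phi^s(x)$ and variance at most $\bar\sigma^2$.

**The parameters.** Set

$$a=\frac{256L_0\epsilon}L,\qquad T=\lfloor F_0/a\rfloor,\qquad\bar\sigma^2=\frac{\sigma^2}{256\epsilon},\qquad f^s(x)=a\,\Phi^s\!\left(\frac{16\sqrt\epsilon\,x}a\right).$$

Take $C_0=1024L_0$, so that $T\ge1$ and $C_0\epsilon/L=4a$. Gradients and oracle answers scale by $16\sqrt\epsilon$. Thus $f=f^S$ is $L$-smooth, its initial gap is at most $F_0$, and the variance is at most $\sigma^2$.

Put $q_{S,i}=1$. For $s<S$, put

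$$q_{s,i}=\min\Big\{Q_0+\sqrt\kappa,\ \inf\big\{Q_s(u):u\ge0,\ T-i-1\le u/a\le T-i+3\big\}\Big\}.$$

Choose $M\ge4(Q_0+\sqrt\kappa)^2$, and let $w_{s,i}$ be the least power of two that is at least $Q_0^2M/(4q_{s,i}^2)$. The latter number lies in $[1,M/4]$, so

$$w_{s,i}\le\frac M4,\qquad\frac{Q_0^2}{4q_{s,i}^2}\le\frac{w_{s,i}}M\le\frac{Q_0^2}{2q_{s,i}^2}.\tag{10}$$

Now fix a small enough $\eta$. The condition $\|\nabla f\|^2>\epsilon/4$ means $\|\nabla\Phi\|>1/32$. By Lemma A.4(2) and (10), the instance belongs to $\mathcal F(Q)$ for every $d\ge n$ and every $U$. Define

$$\Pi_i=\min_{s\le S}c_sq_{s,i}^2\big(1+q_{s,i}^2\bar\sigma^2\big).$$

**Lemma A.6 (Progress).** *Let $U$ be uniformly random and let $d$ be large enough. Any algorithm with budget at most $c\sum_i\Pi_i$ returns a point with $\|\nabla\Phi\|<1/10$ with probability at most $1/2$.*

*Proof.* Condition on the algorithm's random seed. We couple its execution with an ideal execution that maintains a number $E$ of *exposed* columns of $U$, initially zero.

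At each query, the ideal oracle computes $\nu$, $\nu^+$ and $\zeta$ from $y_{\le E}$ in place of $y$. It then draws $Z$. If $Z=1$, it replaces $E$ by $\max\{E,\nu^+\}$. It answers by (9), with these values of $\nu,\nu^+,\zeta$.

The answer depends only on exposed columns, and so does the decision to expose more. Given the history, the unexposed columns are therefore uniformly distributed in the orthogonal complement of the exposed ones. For any query or output $x$, Markov's inequality gives

$$\Pr\big(|(U^\top\rho(x))_j|>\eta\text{ for some }j>E\big)\le\frac{9nR^2}{\eta^2(d-n)}.$$

The number of queries is at most the budget divided by $c_1$. For large $d$, with probability at least $3/4$ none of these events occurs. In that case every computed $\nu$ is correct, and the two executions coincide.

Next we bound the progress of the ideal execution. Spread weight $\Pi_i$ uniformly over the middle $M/2$ coordinates of link $i$. Let $\Psi$ be the total weight of the exposed coordinates. Since $\nu\le E$, a query increases $\Psi$ by at most $Z$ times the weight of $(\nu,\nu^+]$. This interval lies in two consecutive groups.

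Suppose $s<S$ and the interval meets the middle half of link $i$. Group sizes divide $M/4$, so both groups lie in link $i$, and $\nu^+-\nu\le2w_{s,i}$. Write $q=q_{s,i}$. By (10), the expected increase is at most

$$\frac{C\,\Pi_i}{q^2}\min\Big\{1,\frac C{q^2\bar\sigma^2}\Big\}\le Cc_s(1+q^2\bar\sigma^2)\min\Big\{1,\frac C{q^2\bar\sigma^2}\Big\}\le Cc_s.$$

For $s=S$, the interval has weight at most $2c_S(1+\bar\sigma^2)$, and $\zeta\le\min\{1,2C_3/\bar\sigma^2\}$ if it is nonempty. The same bound follows.

The expected final value of $\Psi$ is thus at most $C$ times the budget. For small $c$, Markov's inequality gives $\Psi<\frac12\sum_i\Pi_i$ with probability at least $3/4$. Then more than $M/2$ coordinates of link $T$ are unexposed. If the coupling event also holds, (5) gives $d_T>1/2$ at the output. Lemma A.4(1) completes the proof. ∎

*Proof of Theorem 3.4.* A point with $\|\nabla f\|^2\le\epsilon$ corresponds to $\|\nabla\Phi\|\le1/16$. By Lemma A.6 and averaging over $U$, it suffices to show $\sum_i\Pi_i\ge cI(Q^-)$.

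The intervals $[a(T-i),a(T-i+2)]$, for $i=1,\dots,T$, cover $[0,F_0]$. For $u$ in the $i$-th interval, the set defining $q_{s,i}$ lies within distance $3a$ of $u$. So either $q_{s,i}\ge Q_s^-(u)$, or $q_{s,i}\ge\sqrt\kappa$ and hence $P_s(q_{s,i})\ge P_S(1)$. In both cases,

$$\Pi_i\ge\frac\epsilon{256L}\min_sP_s(q_{s,i})\ge\frac\epsilon{256L}\min_sP_s(Q_s^-(u)).$$

Integrating over these intervals and summing gives $2a\sum_i\Pi_i\ge\epsilon I(Q^-)/(256L)$. Since $a=256L_0\epsilon/L$, this is the required bound. ∎

**Remark A.7 (The ProgFed stepsize).** Take $S=2$, $c_1=1$, $c_2=q^4$ and $Q_1\equiv q\ge Q_0$, so that $\Pi_i=q^2(1+q^2\bar\sigma^2)$. Consider $x_{t+1}=x_t-\gamma_tg^1(x_t)$, where the scalar $\gamma_t$ may depend on the past and on the entire instance.

Since $\rho$ and $V$ are radial, (9) shows that $x_t$ stays in the span of the exposed columns. The coupling event therefore always holds, for any fixed $U$, and the bound on $\Psi$ is unchanged. With probability at least $3/4$, each of the first $c\,(q^4\sigma^2/\epsilon^2+q^2/\epsilon)LF_0$ iterates has $\|\nabla f(x_t)\|^2>2\epsilon$ and $q_t\le q$.

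### A.3. Proof of Corollary 3.5

On $\mathcal F(Q)$ we have $\widehat Q_s(u)\le Q_s(u)$ unless $\sqrt u$ is within $\omega$ of the square root of a breakpoint. These exceptional values of $u\in[0,F_0]$ have measure at most $4K\omega\sqrt{F_0}$. Similarly, $Q^-=Q$ outside a set of measure at most $2KC_0\epsilon/L$. All integrands are at most $P_S(1)$, so

$$I(\widehat Q)\le I(Q)+4K\Lambda\sqrt{\epsilon F_0/L}\;P_S(1),\qquad I(Q^-)\ge I(Q)-\frac{2KC_0\epsilon}L\,P_S(1).$$

By (2) and the condition $LF_0/\epsilon\ge C(K\kappa\Lambda)^2$, both corrections are at most $I(Q)/2$, and so is $\Lambda c_S(1+\sigma^2/\epsilon)$. Theorems 3.3 and 3.4 now give the two bounds. ∎
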